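\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\sign}{\textup{sign}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Limits on the operation time of underactuated frictional systems with diffusive actuation: \\Application to earthquake prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fluid injection can unload a frictional fault by slow slip. However, the pressure reaches the fault by diffusion, whose time constant $\tau$ is far longer than that of the frictional instability. This paper studies how the least safe operation time grows with $\tau$ when the well pressures are bounded and the friction law is uncertain. The plant is a lumped system with Coulomb friction and diagonal inertia and damping, in which the slip of one element never unloads another. Suppose that a group of elements served by the same wells can be destabilized on its own by slip weakening, and that the uncertainty includes overdamped sliding. Then every causal controller that keeps the slip-rates between zero and a small fixed limit needs a time of order at least $\tau^{\min\{r,3\}}$, where $r$ is the order of the actuator. This holds even with exact state measurements. The bound is linear for a first-order lag and cubic for the heat equation. Moreover, safe unloading is impossible if friction may drift in time faster than a constant times $\tau^{-\min\{r,3\}}$. For an initially locked fault with a small friction drop, both orders are shown to be attained. In the same setting, a time of order $\tau$ suffices if every such group is stable on its own.
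\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Introduction}

An unstable plant has to be corrected faster than it diverges. For linear systems, this principle leads to limits of performance that no controller can overcome \cite{b:Seron,b:Stein}. A seismic fault driven by fluid injection is an extreme case: slip weakening acts in seconds, whereas the pressure from a distant well arrives in weeks. Yet the linear limits do not settle this case, because Coulomb friction is set-valued and can stop the motion completely. Finding the limit that does apply is the objective of this work.

Feedback designs that replace an earthquake by slow slip were given in \cite{b:Stefanou2019,b:ST2022,b:GTSP}. Related designs address boundary tracking for a wave equation \cite{b:Wave} and the seismicity rate of a diffusive reservoir \cite{b:Reservoir}. The closest work is that of Guti\'errez-Oribio, Stefanou and Plestan \cite{b:GSP}. It considers a nonautonomous friction law known only through bounds, a few wells acting through a zero-one matrix, and a first-order lag for the diffusion. Its authors note that a shorter operation requires higher well pressures, and suggest that their approach extends to the diffusion equation because that equation is passive.

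These results give sufficient conditions for particular controllers. To our knowledge, no lower bound on the operation time that accounts for the instability and covers all controllers is available for such systems. Nor is it known how much time dependence of the friction law can be tolerated. We obtain both limits for a subclass of the plants in \cite{b:GSP}, with bounded inputs and with actuators of any order $r$.

Call \emph{cell} a maximal set of elements served by the same wells. If one cell can be unstable while the rest of the fault is locked, then, under the assumptions of Section \ref{sec:Problem}, safe unloading takes a time of order at least $\tau^{\min\{r,3\}}$. If the friction may also drift faster than a constant times $\tau^{-\min\{r,3\}}$, safe unloading is impossible. For an initially locked fault with a small friction drop, we construct a controller attaining both orders. It needs only a time of order $\tau$ when all the cells are stable on their own. In this setting, the first-order lag gives a linear time for every layout of the wells, while the heat equation separates the layouts into linear and cubic ones.

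Several ingredients are classical. These include the exponential weighting of an unstable mode \cite{b:Seron}, the use of plants that a controller cannot distinguish \cite{b:XieGuo}, and the eigenvalue criterion for nucleation \cite{b:Uenishi}. Dither and short pulses are standard in friction control \cite{b:Armstrong,b:Yang}. Cyclic injection has been studied in \cite{b:Zang,b:Sarma}, and the release of a fault segment by segment in \cite{b:Paper}. The main new step is an inequality that any safe controller must satisfy whenever the pressure sets a record, together with a bound on how fast such records can grow.

The paper is organized as follows. Section \ref{sec:Pre} fixes the notation and the actuator model. Section \ref{sec:theorem} proves the bound on records, and Section \ref{sec:Problem} describes the plant and the objectives. The lower bounds are derived in Section \ref{sec:Lower} and the matching design in Section \ref{sec:Control}. Section \ref{sec:Quake} draws the consequences for earthquake control, and Section \ref{sec:Conclusions} concludes.

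\section{Preliminaries}
\label{sec:Pre}

All quantities are nondimensional unless units are given. Inequalities between vectors are componentwise, $\one$ is the vector of ones and $x^+=\max\{x,0\}$. For an index set $S$, $K_S$ denotes the principal submatrix of $K$. The statement $|\psi^{(j)}|\le J$ means that $\psi^{(j-1)}$ is $J$-Lipschitz. The letters $c$ and $C$ denote positive constants independent of $\tau$ and of the friction law. We write $X\asymp X'$ if $cX'\le X\le CX'$ for all large $\tau$.

\begin{defn}
Let $r\in\{1,2,\dots,\infty\}$ and
\begin{equation*}
  G(s)=\prod_{j=1}^{r}\frac{1}{1+s/\alpha_j},\quad \bar g=\sum_{j=1}^r\frac1{\alpha_j}<\infty,
\end{equation*}
with $\alpha_j>0$. The diffusive actuator of order $r$ and time constant $\tau$ is the filter $G(\tau s)$. Its impulse response is $g_\tau(t)=g(t/\tau)/\tau$.
\end{defn}

The lag used in \cite{b:GSP} has $r=1$. The heat equation with diffusivity $c_{hy}$ on $(0,X)$, with the input imposed at $0$ and the output taken at the impermeable end $X$, has $r=\infty$, $\tau=4X^2/(\pi^2c_{hy})$ and
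\begin{equation}
  G(s)=1/\cosh(\pi\sqrt s/2),\quad \alpha_j=(2j-1)^2.
  \label{eq:heat}
\end{equation}

The function $g$ is the density of a sum of independent exponential random variables. Hence it is nonnegative, has integral one and mean $\bar g$, and $\int_0^xg>0$ for all $x>0$. The filter $s/(1+\tau s/\alpha_j)$ has $L^\infty$ gain at most $2\alpha_j/\tau$. Therefore, for bounded $w$ and finite $j\le r$,
\begin{equation}
  |(g_\tau*w)^{(j)}|\le 2^j\alpha_1\cdots\alpha_j\,\tau^{-j}\norm{w}_\infty .
  \label{eq:smooth}
\end{equation}

\begin{thm}\cite[Chapters 2 and 6]{b:Berman}
Let $Q$ be symmetric with nonpositive off-diagonal entries. Its least eigenvalue $\lambda_{\min}(Q)$ has a nonnegative eigenvector. If $Q$ is positive definite, all entries of $Q^{-1}$ are nonnegative.
\label{th:PF}
\end{thm}

\section{Growth of Records of Smooth Signals}
\label{sec:theorem}

For a continuous function $z$, let $z^*(t)=\max_{[0,t]}z$. A time $t\ge0$ is a \emph{record time} if $z(t)=z^*(t)$. The next theorem is the source of the exponent $\min\{r,3\}$.

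\begin{thm}
Let $k\in\{1,2,3\}$, $\gamma,J>0$ and $\nu'\ge0$. Let $|\psi^{(k)}|\le J$ on $\Re$ and $z(t)=\psi(t)+\nu't$. Assume that, for every record time $t_0\in[t_1,t_2]$ of $z$, some function $\tilde\psi$ equal to $\psi$ on $(-\infty,t_0]$ satisfies $|\tilde\psi^{(k)}|\le J$ and
\begin{equation}
  \int_0^\infty\!\gamma e^{-\gamma s}\big[\tilde\psi(t_0+s)-\psi(t_0)+\nu's\big]ds\le\frac{J}{2\gamma^k}.
  \label{eq:hyp}
\end{equation}
Then
\begin{equation*}
  z^*(t_2)-z^*(t_1)\le 3J\gamma^{1-k}(t_2-t_1)+d_0,
\end{equation*}
where $d_0=0$ if $k\le2$ and $d_0=|\ddot\psi(t_1)|/(2\gamma^2)$ if $k=3$.
\label{th:record}
\end{thm}

\begin{pf}
Let $\mathcal R$ be the set of record times in $[t_1,t_2]$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, and $z^*$ is locally constant away from the record times. Thus $z^*(t_2)-z^*(t_1)=\int_{\mathcal R}\dot z$. We insert Taylor's formula in \eqref{eq:hyp} and use $\int_0^\infty\gamma e^{-\gamma s}s^j\,ds=j!\,\gamma^{-j}$.

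If $k=1$ and $\mathcal R$ is not empty, this gives $\nu'\le3J/2$, so $\dot z\le5J/2$. If $k=2$, it gives $\dot z\le3J/(2\gamma)$ on $\mathcal R$. Both cases follow.

If $k=3$, it gives $\dot z+\ddot z/\gamma\le3J/(2\gamma^2)$ on $\mathcal R$. Put $\xi_1=\dot z-2J/\gamma^2$ and $\xi_2=-\ddot z$. Then $\dot\xi_1=-\xi_2$, $|\dot\xi_2|\le J$, and $\gamma\xi_1<\xi_2$ on $\mathcal R$. With $\mathcal W=\{t\in[t_1,t_2]\mid0<\gamma\xi_1<\xi_2\}$, we obtain
\begin{equation}
  \int_{\mathcal R}\dot z\le\frac{2J}{\gamma^2}(t_2-t_1)+\int_{\mathcal W}\xi_1 .
  \label{eq:wedge}
\end{equation}
Consider the storage function
\begin{equation*}
  \Phi=\frac{\min\{\xi_1^+,\xi_2/\gamma\}^2}{2\xi_2}\ \text{ if }\xi_2>0,\qquad\Phi=0\ \text{ otherwise}.
\end{equation*}
It is Lipschitz in $(\xi_1,\xi_2)$, and $0\le\Phi\le|\xi_2|/(2\gamma^2)$. On $\mathcal W$,
\begin{equation*}
  \dot\Phi=-\xi_1-\frac{\xi_1^2}{2\xi_2^2}\dot\xi_2\le-\xi_1+\frac{J}{2\gamma^2}.
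\end{equation*}
Outside $\mathcal W$, $\Phi$ equals $0$ or $\xi_2/(2\gamma^2)$, so $\dot\Phi\le J/(2\gamma^2)$ almost everywhere. Integration yields $\int_{\mathcal W}\xi_1\le d_0+J(t_2-t_1)/(2\gamma^2)$, and \eqref{eq:wedge} completes the proof. \hfill $\blacksquare$
\end{pf}

\begin{rem}
Informally, a signal with time scale $\tau$ that obeys \eqref{eq:hyp} sets appreciable records only during the last $1/\gamma$ before a crest. Each crest gains an amount of order $(\gamma\tau)^{-2}$, and crests are about $\tau$ apart. This explains why the exponent stops at three.
\end{rem}

\section{Underactuated Frictional System with Diffusive Actuation}
\label{sec:Problem}

Consider $n$ elements with slips $\delta_i$, displacements $u_i$ and slip-rates $v_i$, all zero at $t=0$, governed by
\begin{equation}
\begin{split}
  \dot\delta_i&=\abs{v_i},\qquad \dot u_i=v_i,\qquad L=F-Ku,\\
  m_i\dot v_i&\in L_i-h_iv_i\\
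  &\quad-\sign(v_i)f_i(\delta_i,\abs{v_i},t)(1-\psi_i/\sigma_i),
\end{split}
\label{eq:plant}
\end{equation}
where $\sign(0)=[-1,1]$. Here $L_i$ is the elastic load, $\sigma_i$ the normal stress and $\psi_i$ the fluid pressure. The strength $f_i$ is the product of the friction coefficient, the area and $\sigma_i$. Solutions are absolutely continuous and satisfy \eqref{eq:plant} almost everywhere. We write $M=\textup{diag}(m_i)$ and $H=\textup{diag}(h_i)$.

\subsection{Friction, Actuation and Cells}

Fix a relative friction drop $\varepsilon\in(0,1)$, a weakening slope $l>0$ and a bound $D\ge0$ on rate strengthening. For a drift rate $\nu\ge0$, the class $\mathcal F_\nu$ consists of the laws $f_i=\bar f_i(\delta_i,t)+d_i(\abs{v_i},t)$ with
\begin{equation*}
\begin{gathered}
  (1-\varepsilon)F_i\le\bar f_i\le F_i,\qquad 0\le d_i(x,t)\le Dx,\\
  |\bar f_i(x,t)-\bar f_i(x',t')|\le l|x-x'|+\nu|t-t'|,
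\end{gathered}
\end{equation*}
where $d_i$ is measurable in $t$ and uniformly Lipschitz in $x$.

The \emph{threshold} of element $i$ is $\theta_i=\sigma_i(1-L_i/\bar f_i)$. For $v_i>0$, system \eqref{eq:plant} reads
\begin{equation}
  m_i\dot v_i=\frac{\bar f_i}{\sigma_i}(\psi_i-\theta_i)-h_iv_i-d_i\Big(1-\frac{\psi_i}{\sigma_i}\Big).
  \label{eq:net}
\end{equation}
For $v_i=0$, the same relation holds with $\ge$. Forward motion can start only at an instant with $\psi_i\ge\theta_i$.

The $q$ well pressures $p_\infty$ act through a relation matrix $C_p\in\{0,1\}^{n\times q}$:
\begin{equation}
  \psi=C_p(g_\tau*p_\infty),\qquad\abs{p_{\infty,j}(t)}\le P.
  \label{eq:act}
\end{equation}
For $t<0$, all the wells are at a constant pressure $p^0\in[-P,0]$. By \eqref{eq:smooth},
\begin{equation}
  |\psi_i^{(j)}|\le J_j:=2^j\alpha_1\cdots\alpha_j\,qP\,\tau^{-j}.
  \label{eq:J}
\end{equation}

\begin{defn}
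A cell is a maximal set of elements with identical rows in $C_p$. A nonempty set $S$ of elements is subcritical if $\lambda_{\min}(K_S)>l$, and supercritical if $\lambda_{\min}(K_S)<l$.
\end{defn}

\subsection{Control Objectives}

A \emph{controller} is any causal map from the state history $(\delta,u,v)$ to a measurable input obeying the bound in \eqref{eq:act}. It may use all the data of the problem except the friction law. Given a speed limit $V>0$, the objectives are the following, for every law in $\mathcal F_\nu$:
\begin{enumerate}
  \item \emph{Safety.} Every closed-loop solution on an interval $[0,t_0]$, $t_0\ge0$, can be continued to $[0,\infty)$, and all closed-loop solutions satisfy $0\le v\le V\one$.
  \item \emph{Unloading in time $T$.} Every closed-loop solution on $[0,\infty)$ satisfies $L\le(1-\varepsilon)F$ at some $t\le T$.
\end{enumerate}
In an unloaded state, even the residual friction can carry the load at zero pressure. Let $T^*(\tau,\nu)$ be the infimum of $T$ over the controllers meeting both objectives, with $T^*=\infty$ if there is none. From now on, $k=\min\{r,3\}$.

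\begin{assum}\label{A1}
For all $i$, $m_i>0$, $h_i\ge0$ and $F_i>0$. The matrix $K$ is symmetric and positive definite, with nonpositive off-diagonal entries.
\end{assum}
\begin{assum}\label{A2}
No row of $C_p$ is zero, and $\sigma_i\ge2qP$ for all $i$. Hence $1/2\le1-\psi_i/\sigma_i\le3/2$.
\end{assum}
\begin{assum}\label{A3}
For all $i$, $h_i+D/2\ge2\sqrt{m_iK_{ii}}$.
\end{assum}

\begin{rem}
The sign condition on $K$ says that forward slip of an element never unloads another, as in spring-block models. Assumption \ref{A3} is used only for the lower bounds. It holds if the elements are overdamped, or if the uncertainty allows enough rate strengthening. The sector condition of \cite{b:GSP} places no limit on strengthening.
\end{rem}

\section{Lower Bounds for Causal Controllers}
\label{sec:Lower}

Assumptions \ref{A1}--\ref{A3} hold throughout this section. Fix a safe controller and one closed-loop solution for the law $f_i=F_i+D\abs{v_i}$. This law and this solution will be called \emph{nominal}. No constant below depends on the controller. Put
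\begin{equation*}
  \beta_i=F_i/\sigma_i,\qquad\omega_i=\sqrt{K_{ii}/m_i}.
\end{equation*}
Along the nominal solution, $\theta_i=(Ku)_i/\beta_i$.

\subsection{Nominal Motion}

The first lemma shows that an element can be unloaded only by raising its pressure.

\begin{lem}
Let $\psi_0,\nu'\ge0$ and suppose that $\psi_i(t)\le\psi_0+\nu'(t_0-t)$ on $[0,t_0]$. Let $\hat t_i$ be the supremum of the times in $[0,t_0]$ with $v_i>0$, or $\hat t_i=0$ if there is none. Then
\begin{equation*}
  \theta_i(t_0)\le\psi_0+\nu'(t_0-\hat t_i+1/\omega_i).
\end{equation*}
In particular, $\theta_i(t)\le\max_{[0,t]}\psi_i^+$ for all $t\ge0$.
\label{lem:over}
\end{lem}

\begin{pf}
Since $v\ge0$, Assumption \ref{A1} gives $\dot\theta_i\le m_i\omega_i^2v_i/\beta_i$. Put $x=\theta_i+m_i\omega_iv_i/\beta_i$. While $v_i>0$, \eqref{eq:net} and Assumption \ref{A3} give $m_i\dot v_i\le\beta_i(\psi_i-\theta_i)-2m_i\omega_iv_i$, and hence
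\begin{equation*}
  \dot x\le\omega_i(\psi_i-x).
\end{equation*}
The function $X(t)=\psi_0+\nu'(t_0-t+1/\omega_i)$ satisfies $\dot X\ge\omega_i(\psi_i-X)$ on $[0,t_0]$. At the start of each interval of motion, $x=\theta_i\le\psi_i\le X$. By comparison, $\theta_i\le x\le X$ during the motion. Thus $\theta_i(\hat t_i)\le X(\hat t_i)$, which is also true if the element has not moved. Finally, $\theta_i$ does not increase on $[\hat t_i,t_0]$. The last claim is the case $\nu'=0$. \hfill $\blacksquare$
\end{pf}

Unloading the nominal plant requires $\theta_i\ge\varepsilon\sigma_i$. Therefore, whatever the cells are,
\begin{equation}
  T^*(\tau,\nu)\ge\varepsilon\max_i\sigma_i/J_1=c\tau .
  \label{eq:trivial}
\end{equation}

\subsection{Hidden Weakening}

Let $S$ be a supercritical cell. In the rest of this section, $\psi$ denotes the common nominal pressure of its elements. Fix $l'$ with $\lambda_{\min}(K_S)<l'<l$, and define the growth rate $\gamma>0$ by
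\begin{equation}
  \lambda_{\min}(\gamma^2M_S+\gamma H_S+K_S)=l'.
  \label{eq:gamma}
\end{equation}
Let $\phi\ge0$ be a corresponding eigenvector, given by Theorem \ref{th:PF}. Define
\begin{equation*}
\begin{split}
  \theta_0&=\tfrac14\min\{\varepsilon,1-l'/l\}\min_{i\in S}\sigma_i,\\
  c_S&=\max_{i\in S}2\beta_i(1+3\gamma/\omega_i),\\
  Z_0&=\min_{i:\,\phi_i>0}\gamma m_i\phi_i\varepsilon F_i/(4l),\\
  V_0&=Z_0\big/\big(3\phi^T(3M_S+2H_S/\gamma)\one\big).
\end{split}
\end{equation*}
None of these depends on $\tau$. Finally, put
\begin{equation}
  \Lambda=3J_k\gamma^{1-k}=\frac{3\cdot2^k\alpha_1\cdots\alpha_k\,qP}{\gamma^{k-1}\tau^k}.
  \label{eq:Lambda}
\end{equation}

At a record of the pressure, the controller cannot exclude that the whole cell is about to weaken. The next lemma makes this precise.

\begin{lem}
Let $V\le V_0$, $\nu'=\nu/c_S\le\Lambda$ and $\tau$ be large. Let $t_0$ be a record time of $\psi(t)+\nu't$ such that $\psi_0:=\psi(t_0)\ge0$ and $\psi\le\theta_0$ on $[0,t_0]$. Then some input bounded by $P$, equal to the nominal one before $t_0$, produces in $S$ a pressure $\tilde\psi$ with
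\begin{equation}
  \int_0^\infty\gamma e^{-\gamma s}\big[\tilde\psi(t_0+s)-\psi_0+\nu's\big]ds\le e^{-c\tau}.
  \label{eq:rec}
\end{equation}
Neither $c$ nor the required size of $\tau$ depends on $t_0$ or $\nu$.
\label{lem:hidden}
\end{lem}

\begin{pf}
\emph{Step 1: a second law with the same past.} For $i\in S$, put
\begin{equation*}
  N_i(t)=\frac{L_i(t)}{1-\psi(t)/\sigma_i}=F_i-\beta_i\frac{\theta_i(t)-\psi(t)}{1-\psi(t)/\sigma_i}
\end{equation*}
and $R_i=\min\{F_i,N_i(t_0)\}$. By Lemma \ref{lem:over}, $\theta_i\le\theta_0$ on $[0,t_0]$. Thus $L_i>0$ there, and $R_i\ge(1-\varepsilon/4)F_i$. Because $t_0$ is a record time, the same lemma gives
\begin{equation}
  R_i\ge F_i-2\beta_i\nu'(t_0-\hat t_i+1/\omega_i).
  \label{eq:R}
\end{equation}
Keep the nominal law outside $S$. For $i\in S$, take $d_i=D\abs{v_i}$ up to $t_0$ and $d_i=0$ afterwards, and set
\begin{equation*}
\begin{split}
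  \hat R_i(t)&=\min\big\{F_i,\ R_i+2\beta_i\nu'\big((t_0-t)^++1/\omega_i\big)\big\},\\
  \bar f_i(x,t)&=\max\big\{(1-\varepsilon)F_i,\\
  &\qquad\hat R_i(t)-\nu(t-t_0)^+-l(x-u_i(t_0))^+\big\}.
\end{split}
\end{equation*}
This law belongs to $\mathcal F_\nu$, since $2\beta_i\nu'\le\nu$. Along the nominal solution on $[0,t_0]$, its static strength is $\hat R_i(t)$. By \eqref{eq:R}, this equals $F_i$ on $[0,\hat t_i]$.

If $\hat t_i<t_0$, element $i$ is at rest on $[\hat t_i,t_0]$. There $0<N_i\le F_i$, so $N_i(t_0)=R_i$. Moreover, $L_i(t)\le L_i(t_0)$, which gives
\begin{equation*}
  N_i(t)\le R_i\frac{\sigma_i-\psi_0}{\sigma_i-\psi(t)}\le R_i+2\beta_i\nu'(t_0-t).
\end{equation*}
Hence $N_i\le\hat R_i$, and the new law also holds the element at rest.

Consequently, the nominal solution on $[0,t_0]$ is a closed-loop solution for the new law. By safety, it has a continuation $\tilde u$ with slip-rates in $[0,V]$. Let $\tilde\psi$ be its pressure in $S$.

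\emph{Step 2: the unstable mode.} For $s\ge0$, put
\begin{equation*}
\begin{split}
  w(s)&=\tilde u_S(t_0+s)-u_S(t_0),\\
  \Delta(s)&=\tilde\psi(t_0+s)-\psi_0,\\
  Z(s)&=\phi^T\big(M_S\dot w+(\gamma M_S+H_S)w\big)\ge0,\\
  \Gamma_i(s)&=R_i\Delta(s)/\sigma_i+\nu s/2-3\beta_i\nu'/\omega_i .
\end{split}
\end{equation*}
We have $|\Delta(s)|\le J_1s$ and $\nu\le c_S\Lambda\le C/\tau$, so $|\Gamma_i(s)|\le C(1+s)/\tau$. Choose $s_1=c_1\tau$ with $c_1>0$ so small that, for large $\tau$, $s\le s_1$ and $i\in S$,
\begin{equation*}
  |\Delta|\le\theta_0,\quad\nu s\le\varepsilon F_i/4,\quad|\phi^T\Gamma|\le\gamma Z_0/4 .
\end{equation*}
Suppose that $s\le s_1$, $Z(s)\le Z_0$ and $\phi_i>0$. Then $lw_i\le\varepsilon F_i/4$, so the residual strength has not been reached and
\begin{equation*}
  f_i\le R_i+2\beta_i\nu'/\omega_i-\nu s-lw_i .
\end{equation*}
Also, $1-\tilde\psi/\sigma_i$ lies between $\max\{1/2,l'/l\}$ and $3/2$. Slip outside $S$ does not decrease the load, so $L_i\ge R_i(1-\psi_0/\sigma_i)-(K_Sw)_i$. Whether or not the element moves, \eqref{eq:plant} gives
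\begin{equation*}
  m_i\ddot w_i+h_i\dot w_i\ge l'w_i-(K_Sw)_i+\Gamma_i .
\end{equation*}
Multiply by $\phi_i$, sum, and use \eqref{eq:gamma}. The result is
\begin{equation}
  \dot Z\ge\gamma Z+\phi^T\Gamma\quad\text{while }s\le s_1,\ Z\le Z_0 .
  \label{eq:Z}
\end{equation}

\emph{Step 3: use of the speed limit.} We have $Z(0)\le V\phi^TM_S\one<Z_0/2$. Suppose that $Z$ reaches $Z_0$ in $[0,s_1]$. By \eqref{eq:Z}, it crosses $[Z_0/2,Z_0]$ with $\dot Z\ge\gamma Z_0/4$, hence within a time $2/\gamma$. But $0\le\dot w\le V\one$ limits its increase in that time to
\begin{equation*}
  V\phi^T(3M_S+2H_S/\gamma)\one\le Z_0/3,
\end{equation*}
a contradiction. Thus \eqref{eq:Z} holds on all of $[0,s_1]$, and $\int_0^{s_1}e^{-\gamma s}\phi^T\Gamma\,ds\le Z_0e^{-\gamma s_1}$. Adding the tail,
\begin{equation*}
  \int_0^\infty\gamma e^{-\gamma s}\phi^T\Gamma\,ds\le Ce^{-\gamma c_1\tau}.
\end{equation*}
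By the choice of $c_S$,
\begin{equation*}
  \frac{\nu}{2\gamma}-\frac{3\beta_i\nu'}{\omega_i}\ge\frac{\beta_i\nu'}{\gamma}\ge\frac{R_i}{\sigma_i}\frac{\nu'}{\gamma}.
\end{equation*}
The last integral is therefore at least $\sum_i\phi_iR_i/\sigma_i$ times the left-hand side of \eqref{eq:rec}. This factor is at least $\frac34\sum_i\phi_i\beta_i$, which proves the lemma. \hfill $\blacksquare$
\end{pf}

\subsection{Operation Time and Friction Drift}

The main result of the paper can now be stated.

\begin{thm}
Let Assumptions \ref{A1}--\ref{A3} hold, let $S$ be a supercritical cell and let $V\le V_0$. For all large $\tau$, all $\nu\ge0$ and all $p^0\in[-P,0]$,
\begin{equation}
  T^*(\tau,\nu)\ge\frac{\theta_0}{2(\Lambda-\nu/c_S)^+},
  \label{eq:main}
\end{equation}
with $\Lambda$ given by \eqref{eq:Lambda}. In particular, $T^*\ge c\tau^k$, and no safe controller unloads the system if $\nu\ge c_S\Lambda=C\tau^{-k}$.
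\label{th:lower}
\end{thm}

\begin{pf}
The classes $\mathcal F_\nu$ increase with $\nu$, so we may assume $\nu'=\nu/c_S\le\Lambda$. Suppose that the nominal solution is unloaded by time $T$. By Lemma \ref{lem:over}, there is a first time $t_2\le T$ with $\psi(t_2)=\theta_0$.

Let $z=\psi+\nu't$. The continuous function $z^*(t)-\nu't$ is nonpositive at $0$ and equals $\theta_0$ at $t_2$. Let $t_1$ be its last zero before $t_2$. At a record time in $[t_1,t_2]$ this function equals $\psi$, so $\psi\ge0$ and Lemma \ref{lem:hidden} applies. For large $\tau$, \eqref{eq:rec} implies \eqref{eq:hyp} with $J=J_k$. Theorem \ref{th:record} then gives
\begin{equation*}
  \theta_0+\nu'(t_2-t_1)\le\Lambda(t_2-t_1)+d_0 .
\end{equation*}
By \eqref{eq:J}, $d_0\le C\tau^{-2}\le\theta_0/2$, and \eqref{eq:main} follows. \hfill $\blacksquare$
\end{pf}

\begin{rem}
Every law used in the proof has $\bar f_i(0,0)=F_i$. The bound therefore remains valid when the initial strength is known exactly. With $p^0=0$, this is the start at the point of slipping considered in \cite{b:GSP}. No noise, external disturbance or measurement delay is involved.
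\end{rem}

\subsection{Monotone Pressures}

Steady sliding under the nominal law corresponds to a pressure that varies linearly in time. The next result shows that, for $r>3$, a monotone rise is much slower than Theorem \ref{th:lower} requires.

\begin{thm}
In the setting of Theorem \ref{th:lower}, let $\nu=0$ and $r\ge2$. Suppose that a safe controller unloads the system in time $T$. If the record times of the nominal pressure $\psi$ in $[0,T]$ form at most $N$ intervals, then
\begin{equation*}
  \theta_0\le3qP\gamma\,G(\gamma\tau)\,T+CN\tau^{-2}.
\end{equation*}
In particular, a nondecreasing $\psi$ requires $T\ge c/G(\gamma\tau)$.
\label{th:mono}
\end{thm}

\begin{pf}
Let $Q(t)=\int_0^\infty\gamma e^{-\gamma s}[\psi(t+s)-\psi(t)]ds$, so that $\frac{d}{dt}(\psi+Q)=\gamma Q$. Take $t_1,t_2$ as in the previous proof, and a record time $t_0\in[t_1,t_2]$. The two inputs in Lemma \ref{lem:hidden} agree before $t_0$, whence $|\tilde\psi-\psi|(t_0+s)\le2qP\int_0^sg_\tau$. Therefore
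\begin{equation*}
  Q(t_0)\le2qPG(\gamma\tau)+e^{-c\tau}\le Q_0:=3qPG(\gamma\tau).
\end{equation*}
The second inequality holds for large $\tau$, because $\sum_j\log(1+s/\alpha_j)=o(s)$ as $s\to\infty$. Since $\dot\psi(t_0)\ge0$, we also have $Q(t_0)\ge-J_2/\gamma^2$.

On an interval of record times of length $T'$ within $[t_1,t_2]$, $\psi$ thus gains at most $\gamma Q_0T'+Q_0+J_2/\gamma^2$. These gains add up to $\theta_0$, and $Q_0+J_2/\gamma^2\le C\tau^{-2}$. \hfill $\blacksquare$
\end{pf}

\section{Control Design Attaining the Bounds}
\label{sec:Control}

This section shows that the orders in \eqref{eq:trivial} and Theorem \ref{th:lower} cannot be improved. Assumptions \ref{A1} and \ref{A2} hold, $\tau\ge1$ and $p^0=-P/2$. The only measurement is the total slip $y=\one^T\delta$. Put $\bar\sigma=\max_i\sigma_i$ and
\begin{equation*}
  \hat F_i=F_i(1+q\bar\sigma/\sigma_i),\qquad Y=2\varepsilon\one^TK^{-1}\hat F .
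\end{equation*}
If all cells are subcritical, fix $l''>l$ smaller than $\lambda_{\min}(K_S)$ for every cell $S$. Otherwise, take $l''=2l$.

When $y\le Y$, both $L_i-F_i$ and $\theta_i$ are $O(\varepsilon)$. Hence there is $\varepsilon_0\in(0,1/2]$, independent of $\tau$, such that $\varepsilon\le\varepsilon_0$ and $y\le Y$ imply
\begin{equation}
  L_i\ge\frac{F_i}2,\quad|\theta_i|\le\frac P8,\quad l\Big(1+\frac{|\theta_i|}{\sigma_i}\Big)\le l''.
  \label{eq:small}
\end{equation}
We assume $\varepsilon\le\varepsilon_0$. In particular, the system is initially locked.

\subsection{Control Law}

Choose $\varsigma_1,\dots,\varsigma_q\in(0,1)$ linearly independent over the rationals, and put $\rho_j=(1+\mathrm i\varsigma_j)/2$. The tangent of the argument of $(C_p\rho)_i$ is the mean of the $\varsigma_j$ over the wells serving element $i$. Different cells therefore have different arguments. Fix $\vartheta\in(0,1]$ such that any two of these arguments differ by more than $4\vartheta$.

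A time scale $\hat\tau$, a duration $\ell$ and an amplitude $a$ are selected as follows:
\begin{center}
\begin{tabular}{llccc}
\hline
 & Case & $\hat\tau$ & $\ell$ & $a$\\
\hline
(a) & all cells subcritical & $\tau$ & $\vartheta\tau$ & $a_0$\\
(b) & otherwise, $r\ge3$ & $\tau$ & $\vartheta$ & $a_0$\\
(c) & otherwise, $r\le2$ & $1$ & $\vartheta$ & $a_0\tau^{-r}$\\
\hline
\end{tabular}
\end{center}
Define
\begin{equation*}
\begin{gathered}
  T_p=2\pi\hat\tau,\quad\kappa=a(\ell/\hat\tau)^2,\quad E=c_E\kappa,\quad\eta=c_\eta E,\\
  t_w=\frac{qa\bar g\hat\tau}{\eta},\quad y_r(t)=\min\Big\{Y,\frac{\eta\,(t-t_w)^+}{\lambda_\delta T_p}\Big\}.
\end{gathered}
\end{equation*}
The constants $c_E,c_\eta\in(0,1)$, $\lambda_\delta$ and $a_0$ will be chosen in this order, independently of $\tau$. We assume $\nu\le\eta/T_p$. For $t\ge0$, let
\begin{equation}
\begin{split}
  b&=-P/2+\lambda_\delta(y_r-y),\\
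  \hat p_j&=b+a\,\textup{Re}\big(\rho_je^{\mathrm it/\hat\tau}\big),\\
  p_\infty&=\big[G(\hat\tau s)/G(\tau s)\big]\hat p,
\end{split}
\label{eq:law}
\end{equation}
with $y=0$ and $b=\hat p_j=-P/2$ for $t<0$. The last filter is the identity in cases (a) and (b), and is proper and stable in case (c). We will show that $|p_{\infty,j}|<P$ in closed loop, so a saturation at $\pm P$ may be added without effect.

Let $n_i\in[1,q]$ be the sum of row $i$ of $C_p$, and let $B=g_{\hat\tau}*b$. Then
\begin{equation*}
  \psi_i=n_iB+a_i\cos\big((t-t_c)/\hat\tau\big)+\zeta_i,
\end{equation*}
where $ca\le a_i\le n_ia$ and $t_c$ is any \emph{crest} of the cell of $i$. The transient satisfies $|\zeta_i(t)|\le qa\int_t^\infty g_{\hat\tau}$. By Markov's inequality, $|\zeta_i|\le\eta$ for $t\ge t_w$.

The \emph{windows} of a cell are the intervals $[t_c-2\ell,t_c+2\ell]$. They repeat with period $T_p$, and all windows of all cells are disjoint. Define the excesses $e_i=n_iB+a_i-\theta_i$ and $e=\max_ie_i$, so that
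\begin{equation}
  \psi_i-\theta_i=e_i-a_i\Big(1-\cos\frac{t-t_c}{\hat\tau}\Big)+\zeta_i .
  \label{eq:excess}
\end{equation}

Let $t^*\le\infty$ be the first time at which $e=E$, $y=Y$ or $|b|=3P/4$, and take $a_0\le P/20$. Up to $t^*$, we have $|\hat p_j|\le P$ and the loads are positive, so $v\ge0$. System \eqref{eq:plant} is then an equation for $v$ reflected at zero, with a causal Lipschitz right-hand side. Picard iteration with the reflection map $x\mapsto x(t)+\max_{[0,t]}(-x)^+$ gives a unique solution.

Up to time $t_w+4T_p$, we have $b\le-P/2+4a$. Hence $e<0$ and $\psi_i\le-P/4<\theta_i$. Nothing moves in this phase, and $t^*>t_w+4T_p$.

\subsection{Confinement of the Slip}

In this subsection, $c$ and $C$ do not depend on $c_E$, $c_\eta$, $\lambda_\delta$ or $a_0$. The function $\bar y=g_{\hat\tau}*y$ is nondecreasing. Between two times $t\le t'\le\min\{t+4T_p,t^*\}$, each threshold changes by at most $C(\eta+y(t')-y(t))$, while
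\begin{equation*}
  B(t')-B(t)\le4\eta-\lambda_\delta\big(\bar y(t')-\bar y(t)\big).
\end{equation*}
It follows that
\begin{equation}
\begin{split}
  e_i(t')-e_i(t)&\le C\big(\eta+y(t')-y(t)\big)\\
  &\quad-\lambda_\delta\big(\bar y(t')-\bar y(t)\big).
\end{split}
\label{eq:one}
\end{equation}

\begin{lem}
If $c_E$ is small, then up to $t^*$ each element is at rest outside the windows of its cell. In a window starting at $t_a$,
\begin{equation}
  \norm{v(t)}+y(t)-y(t_a)\le C\big(e^+(t_a)+\eta\big).
  \label{eq:window}
\end{equation}
\label{lem:window}
\end{lem}

\begin{pf}
Only windows starting after $t_w$ need attention. At distance at least $\ell$ from the crests of its cell, element $i$ satisfies
\begin{equation}
  \psi_i-\theta_i\le2E-c\kappa\le-c\kappa/2
  \label{eq:brake}
\end{equation}
by \eqref{eq:excess}. It cannot start moving there.

We use induction over the windows. Suppose that the system is at rest at the start $t_a$ of a window of the cell $S$. Only $S$ can move in this window. Put $w=u_S-u_S(t_a)$ and $x=e^+(t_a)+\eta$, and mark values at $t_a$ by a superscript $a$. Since $\psi_i-\theta_i^a\le Cx$ for $i\in S$, \eqref{eq:small} gives
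\begin{equation*}
\begin{split}
  &L_i-\bar f_i(1-\psi_i/\sigma_i)\\
  &=-(K_Sw)_i+(\bar f_i^a-\bar f_i)\Big(1-\frac{\theta_i^a}{\sigma_i}\Big)+\frac{\bar f_i}{\sigma_i}(\psi_i-\theta_i^a)\\
  &\le-(K_Sw)_i+l''w_i+Cx .
\end{split}
\end{equation*}
Multiply the equations of motion by $\dot w_i\ge0$, sum and integrate:
\begin{equation*}
  \dot w^TM_S\dot w+w^T(K_S-l''I)w\le Cx\,\one^Tw .
\end{equation*}
In case (a), $K_S-l''I$ is positive definite, which gives \eqref{eq:window}. In the other cases, $\norm{\dot w}\le C(\norm w+x)$ and the window has length at most $4$. Gronwall's inequality then gives \eqref{eq:window}.

The slip-rates are therefore at most $Cc_E\kappa$. By \eqref{eq:net} and \eqref{eq:brake}, every moving element decelerates at a rate of at least $c\kappa$ during the last $\ell\ge\vartheta$ time units of the window. For small $c_E$, all of them stop before the window ends. \hfill $\blacksquare$
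\end{pf}

An interval of length $4T_p$ meets at most $4n+1$ windows. Applying \eqref{eq:one} and \eqref{eq:window} to them in turn gives a constant $C_0$ with
\begin{equation}
  e^+(t')+y(t')-y(t)\le C_0\big(e^+(t)+\eta\big)
  \label{eq:growth}
\end{equation}
whenever $t$ lies outside the windows and $t\le t'\le\min\{t+4T_p,t^*\}$.

\begin{lem}
If $c_\eta$ is small, $\lambda_\delta$ is large and $t^*<\infty$, then $e(t^*)<E$.
\label{lem:excess}
\end{lem}

\begin{pf}
Suppose that $e(t^*)=E$. Choose $t''\in[t^*-2T_p,t^*-T_p]$ outside the windows. Then $t'=t''-2T_p>t_w$ is also outside the windows. By \eqref{eq:growth}, if $c_\eta\le1/(2C_0)$, some element $i$ has $e_i(t'')\ge x_0:=E/(2C_0)$. We claim that
\begin{equation}
  y(t'')-y(t')\ge c_2E,
  \label{eq:seen}
\end{equation}
where $c_2>0$ may depend on $c_E$, but not on $\lambda_\delta$, $a_0$ or $\tau$.

If $e_i<x_0/2$ somewhere in $[t',t'']$, the claim follows from \eqref{eq:one} for small $c_\eta$. Otherwise, take a window of $i$ contained in $[t',t'']$. Since $a/\hat\tau^2\le\kappa/\vartheta^2$, \eqref{eq:excess} gives there
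\begin{equation*}
  \psi_i-\theta_i\ge\frac{x_0}2-\eta-\frac{q\kappa}{2\vartheta^2}(t-t_c)^2 .
\end{equation*}
For small $c_\eta$, this is at least $x_0/4$ on an interval whose length depends only on $c_E$, $C_0$, $q$ and $\vartheta$. On that interval, $m_i\dot v_i+(h_i+2D)v_i\ge cx_0$ by \eqref{eq:net}. Integrating twice, with $v_i\ge0$, proves \eqref{eq:seen}.

For $0\le s\le T_p$, the interval $[t'-s,t^*-s]$ contains $[t',t'']$. Hence $\bar y(t^*)-\bar y(t')\ge c_2E\int_0^{2\pi}g$. Now \eqref{eq:one} and \eqref{eq:growth} give
\begin{equation*}
  e(t^*)\le E+CE-\lambda_\delta c_2E\int_0^{2\pi}g .
\end{equation*}
This is less than $E$ for large $\lambda_\delta$, a contradiction. \hfill $\blacksquare$
\end{pf}

\subsection{Safety and Unloading}

\begin{thm}
Let Assumptions \ref{A1} and \ref{A2} hold, with $p^0=-P/2$, $\varepsilon\le\varepsilon_0$ and $V>0$. Put $\hat k=1$ if all cells are subcritical, and $\hat k=k$ otherwise. The constants in \eqref{eq:law} can be chosen so that, for all $\tau\ge1$ and $\nu\le c\tau^{-\hat k}$, the controller is safe and unloads the system in time $C\tau^{\hat k}$.
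\label{th:upper}
\end{thm}

\begin{pf}
Fix $c_E$, $c_\eta$ and $\lambda_\delta\ge3P/Y$ as in Lemmas \ref{lem:window} and \ref{lem:excess}. From here on, $c$ and $C$ may depend on these three constants, and $a_0$ is taken small.

\emph{Safety.} Up to $t^*$, the slip in a window is at most $CE\le Ca$. Therefore
\begin{equation}
  |b(t)-b(t-s)|\le Ca(1+s/\hat\tau),\quad s\ge0,
  \label{eq:slow}
\end{equation}
and $|b-B|\le Ca$ because $\bar g<\infty$. From $e\le E$ and \eqref{eq:small}, $B\le P/8+a$. Thus $b\le P/4$.

When an element starts to move, $\psi_i\ge\theta_i$, so $B\ge-P/8-Ca$. By \eqref{eq:slow}, $b\ge-P/4$ for the rest of that window. Consequently $y\le y_r-P/(4\lambda_\delta)$ whenever the system moves. Since $b$ decreases only during motion, $b\ge-P/2$ at all times. With Lemma \ref{lem:excess}, this excludes the three events defining $t^*$. Hence $t^*=\infty$, and $0\le v_i\le Ca\le V$.

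\emph{Input bound.} We have $|\hat p_j|\le P/2+a$, which settles cases (a) and (b). In case (c),
\begin{equation*}
  \frac{G(s)}{G(\tau s)}=\prod_{j=1}^r\Big(1+(\tau-1)\frac{s}{s+\alpha_j}\Big).
\end{equation*}
Each filter $s/(s+\alpha_j)$ has gain at most $2$. It maps $\hat p$ to $\int_0^\infty\alpha_je^{-\alpha_js}(\hat p(t)-\hat p(t-s))ds$, which is $O(a)$ by \eqref{eq:slow}. Thus $\norm{p_\infty-\hat p}\le C\tau^ra=Ca_0$, and $|p_{\infty,j}|<P$.

\emph{Unloading.} At $T=t_w+\lambda_\delta T_pY/\eta$ we have $y_r=Y$. Then $b\le P/4$ gives $y(T)\ge3Y/4$.

Suppose that the system is never unloaded on $[0,T]$. At each time, some element has $L_j>(1-\varepsilon)\bar f_j$, and so $\theta_j<\varepsilon\bar\sigma$. Since $e_j\le E$, we get $B\le\varepsilon\bar\sigma+a$. Hence $\psi_i\le q\varepsilon\bar\sigma+Ca$ for every $i$. When element $i$ starts to move, $L_i\ge(1-\varepsilon)F_i(1-\psi_i/\sigma_i)$, which implies
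\begin{equation*}
  (Ku)_i\le\varepsilon\hat F_i+Ca .
\end{equation*}
The quantity $(Ku)_i$ increases only while $i$ moves, and changes by at most $Ca$ in a window. So this bound holds on all of $[0,T]$, with a larger $C$. By Theorem \ref{th:PF}, $y(T)\le Y/2+Ca$, a contradiction for small $a_0$.

Now fix $a_0$. In all three cases, $\kappa/\hat\tau=a_0\vartheta^2\tau^{-\hat k}$. Therefore $T\le C\tau^{\hat k}$, and the admitted drift is $\eta/T_p=c\tau^{-\hat k}$. \hfill $\blacksquare$
\end{pf}

\section{Earthquake Control}
\label{sec:Quake}

Consider a fault described by \eqref{eq:plant} and \eqref{eq:act}. Theorems \ref{th:lower} and \ref{th:upper}, together with \eqref{eq:trivial}, give the following classification.

\begin{cor}
Let Assumptions \ref{A1}--\ref{A3} hold, with $p^0=-P/2$ and $\varepsilon\le\varepsilon_0$.
\begin{enumerate}
  \item If all cells are subcritical, then $T^*\asymp\tau$ for $\nu\le c/\tau$.
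  \item If some cell is supercritical and $V\le V_0$, then, for large $\tau$,
  \begin{equation*}
  \begin{aligned}
    T^*&\asymp\tau^{\min\{r,3\}}&&\text{if }\ \nu\le c\,\tau^{-\min\{r,3\}},\\
    T^*&=\infty&&\text{if }\ \nu\ge C\tau^{-\min\{r,3\}}.
  \end{aligned}
  \end{equation*}
\end{enumerate}
\label{cor:sharp}
\end{cor}

For the heat equation, $\tau$ is proportional to the square of the distance between well and fault. The least operation time thus grows as the second power of that distance in the first case, and as the sixth power in the second. In the second case, Theorem \ref{th:mono} shows that a controller with monotone nominal pressure needs a time of at least $c\exp(\pi\sqrt{\gamma\tau}/2)$.

The classification also determines how many wells give a linear time. Suppose that every single element is subcritical, and let $\chi$ be the least number of subcritical sets that partition the fault.

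\begin{cor}
Fix $q$ and $r\ge2$. Let Assumptions \ref{A1} and \ref{A3} hold, with $\sigma_i\ge2qP$, $p^0=-P/2$ and $\nu=0$. Suppose that $\lambda_{\min}(K_S)\ne l$ for all $S$. Take $\varepsilon$, and then $V$, small enough. If $q\ge\log_2(\chi+1)$, some relation matrix gives $T^*\asymp\tau$. Otherwise, every relation matrix without zero rows gives $T^*\asymp\tau^{\min\{r,3\}}$.
\end{cor}

\begin{pf}
There are $2^q-1$ possible nonzero rows. If $2^q-1\ge\chi$, assign a different one to each set of an optimal partition. Otherwise, there are fewer than $\chi$ cells, so one of them is supercritical. Since there are finitely many relation matrices, $\varepsilon$ and $V$ can be chosen so that Corollary \ref{cor:sharp} applies to all of them. \hfill $\blacksquare$
\end{pf}

This count uses overlapping zones of influence and puts no restriction on their shapes. For a minimal example, take two elements with $K_{11}=K_{22}=2$, $K_{12}=-1$ and $l=3/2$. Each element is subcritical, but the pair is supercritical. Through the heat equation, one well needs a time of order $\tau^3$, while two suitably connected wells need a time of order $\tau$.

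\begin{rem}
The constant in \eqref{eq:main} is explicit. For \eqref{eq:heat} and $\nu=0$, the bound is
\begin{equation*}
  T^*\ge\frac{\theta_0}{qP}\,\frac{(\gamma\tau)^2}{10800}\,\tau .
\end{equation*}
The lag in the example of \cite{b:GSP} is about $3.5\times10^6$ [s]. Take this value of $\tau$, with the illustrative choices $\gamma=0.1$ [1/s] and $\theta_0/(qP)=0.01$. The bound is then about $10^4$ years, whereas for $r=1$, $\alpha_1=1$ it is below one hour. These figures only indicate the scale of the effect. The hypotheses of Theorem \ref{th:lower} have not been checked for the fault simulated in \cite{b:GSP}.
\end{rem}

\section{Conclusions}
\label{sec:Conclusions}

A lower bound on the safe operation time was proved for all causal controllers with bounded inputs, for a class of underactuated frictional systems with a supercritical cell. It has order $\tau^{\min\{r,3\}}$, and a friction drift larger than a constant times its reciprocal makes safe unloading impossible. For a locked start and a small friction drop, both orders are attained, and the time is linear when all cells are subcritical. A first-order model of the diffusion thus misses a factor of order $\tau^2$ in the supercritical case.

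The results are sharp in the powers of $\tau$, but the constants in the two directions are not matched and depend on the discretization. The cubic bound relies on a common pressure within each cell and on Assumption \ref{A3}. Rate-and-state friction, general coupling matrices and the borderline case $\lambda_{\min}(K_S)=l$ remain open.

\end{document}
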